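# Learning sparse Hamiltonians at a minimum duration without gates between sites: the role of local memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much control is needed to learn an $m$-sparse $n$-qubit Hamiltonian of norm at most one at the Heisenberg limit, when every query lasts at least a fixed $T>0$. We allow no gates between sites: each qubit may interact with private ancillas, and the sites communicate classically. Suppose that the unknown terms have weight up to $w$ and that at most $k$ sites keep quantum memory between queries. Then coefficient error $\varepsilon$ requires $\Omega(\min\{\varepsilon^{-2},3^{(w-k)/2}/\varepsilon\})$ queries, even for $m=2$. The base $\sqrt3$ is optimal. At high precision it is attained with one memory qubit, adaptive single-qubit measurements and quasipolynomial classical processing. With memory at every site, $\widetilde O_T(\mathrm{poly}(n,m)/\varepsilon)$ queries and polynomial computation suffice for arbitrary unknown support. That algorithm draws all of its entanglement between sites from the unknown evolution, however weak or unequal the couplings are.

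**Status.** The proofs have not been externally reviewed. Comparisons refer to the cited versions of earlier work.

## 1 The question and the results

Let

$$H=\sum_{P\ne I}a_PP,\qquad |\mathrm{supp}(a)|\le m,\qquad \|H\|\le1, \tag{1}$$

where $P$ ranges over $n$-qubit Pauli strings and the support is unknown. An oracle applies $U(t)=e^{-iHt}$ for any chosen $t\ge T$. To *learn* $H$ is to output a list with $\max_P|\hat a_P-a_P|\le\varepsilon$, with probability at least $2/3$. Omitted entries count as zero.

The manuscript [1] achieves this with $\widetilde O_T(\mathrm{poly}(m)/\varepsilon)$ queries. After each refinement query it applies $e^{iH_0t}$, where $H_0$ is its current estimate. The experimenter must therefore synthesize the interactions that are being measured. The case of local controls is left open in [1, Section 6]. We show that gates between sites can be removed altogether, but that quantum memory is then needed at almost every site.

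Site $i$ holds system qubit $i$ and private ancillas. A *local learner* starts with unentangled sites. Between queries it may apply gates and measurements within sites, and it may communicate and compute classically. A site is *fresh* at a query if all its qubits have just been discarded and prepared anew from the classical record. The learner *keeps memory at $k$ sites* if at most $k$ sites are not fresh at each query. These sites may be chosen adaptively and may have memories of any size. The *weight* $|P|$ is the number of sites on which $P$ acts.

**Theorem 1.** Let $0\le k<w\le n$ and $0<\varepsilon\le1/3$. Suppose that a local learner keeps memory at $k$ sites and makes at most $N$ queries, of arbitrary durations. If it learns every Hamiltonian (1) with $m=2$ and terms of weight at most $w$, then

$$N\ge\min\left\{\frac1{324\,\varepsilon^2},\ \frac{3^{(w-k-1)/2}}{36\,\varepsilon}\right\}.$$

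At minimum duration $T$, the worst-case total evolution time is at least $T$ times this bound.

**Theorem 2.** Fix $T>0$ and $0<\kappa\le1$. For a known weight bound $w$, there is a local learner for (1) whose query count and total evolution time are

$$\widetilde O_{T,\kappa}\!\left(\mathrm{poly}(n,m)\left[2^{O(w)}+\frac{3^{(1+\kappa)w/2}}{\varepsilon}\right]\right).$$

It uses one ancilla qubit at a time, and only that qubit survives between queries. Its operations are single-qubit gates, adaptive single-qubit measurements, and at most one CNOT within a site per query. It performs $2^{O(w)}\mathrm{poly}(n)(2m)^{O_{T,\kappa}(\log(2m/\varepsilon))}$ classical arithmetic operations.

**Theorem 3.** Fix $T>0$. There is a local learner for all Hamiltonians (1), keeping memory at every site, whose query count and total evolution time are $\widetilde O_T(\mathrm{poly}(n,m)/\varepsilon)$. It uses $O(n)$ qubits at any one time. Its gate count and classical cost are polynomial in $n,m,\varepsilon^{-1}$. The polynomial degrees do not depend on $T$.

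Both algorithms use only uncontrolled forward queries of duration at least $T$. The tilde hides logarithms of $n,m,\varepsilon^{-1}$. We count arbitrary one- and two-qubit gates within a site, and real arithmetic operations, at unit cost.

Two consequences mark the limits of improvement.

- Take $w=n$ and $\varepsilon=3^{-(n-k-1)/2}/9$ in Theorem 1. Any local learner with the query bound of Theorem 3 must keep memory at $n-O(\log n)$ sites.
- For $2\le m\le\mathrm{poly}(n)$, one memory qubit permits $\widetilde O_T(\mathrm{poly}(n)/\varepsilon)$ queries if and only if $w=O(\log n)$.

### 1.1 Relation to previous work

Huang et al. [2] and Hu et al. [3] reach the Heisenberg limit with interleaved single-qubit gates, at intervals that shrink polynomially with $\varepsilon$. Shin and Tong [4] need only single-qubit operations and no ancillas. Their result assumes constant weight, and their step size still shrinks polylogarithmically. The protocols in [5, 6] add static local fields during the evolution, which our oracle does not permit. The algorithms in [1, 7, 8] allow durations independent of $\varepsilon$, but cancel the current estimate by a known many-body evolution, as in [9]. We know of no earlier Heisenberg-limited learner for the class (1), of polynomial cost, that combines an arbitrary fixed $T$ with local control.

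Experiments consisting of one uninterrupted evolution need total time $\Omega(\varepsilon^{-2})$ [10, Theorem 3]. Thus the memory qubit in Theorem 2 cannot be dropped. Theorem 1 allows arbitrarily long coherent experiments. Its proof combines a hybrid argument [11], the isospectral qubit pair used in [5], and the average $3^{-w}$ familiar from local Pauli shadows [12].

For Theorem 2 we borrow the local measurement of Walgate et al. [13], which has been used for metrological readout [14, 15]. We apply it after every query, in the manner of environment-assisted correction [16], where it replaces the many-body cancellation. Recovering a sparse Hamiltonian from energy differences of product states follows [4, 17].

Fast local control makes two-body entangling Hamiltonians universal [18], and weak gates consume little entanglement [19]. Neither fact gives Theorem 3, in which control is slow and coupling strengths range from one down to $\varepsilon$. We use universal entanglement concentration [20] and random decoupling [21]. The new ingredient is a schedule of postponed corrections that balances the production and consumption of entanglement at every strength. The extrapolation to time zero and the outer refinement loop are adapted from [1].

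### 1.2 Notation and organization

Put $d=2^n$, $X_P=d^{-1}\mathrm{Tr}(PX)$ and $\|X\|_2^2=d^{-1}\mathrm{Tr}X^\dagger X$. Unmarked norms are operator norms for matrices and Euclidean norms for vectors. The unnormalized Frobenius norm is $\|\cdot\|_F$.

A *$\zeta$-estimate* is a list with every coefficient error at most $\zeta$. Its *pruning* $H_0$ retains the entries of magnitude greater than $2\zeta$. Every retained label occurs in $H$. Hence $\Delta=H-H_0$ has at most $m$ terms, and

$$|\Delta_P|\le3\zeta,\qquad\|\Delta\|\le3m\zeta. \tag{2}$$

We always have $\zeta\le1/(3m)$, so $\|H_0\|\le2$. Both algorithms halve $\zeta$ until $\zeta\le\varepsilon/3$ and then output the pruning.

Section 2 proves Theorem 1. Section 3 gives two tools used by both algorithms. Section 4 proves Theorem 2, and Sections 5 and 6 prove Theorem 3.

## 2 The cost of a fresh site

*Proof of Theorem 1.* Put $s=3\varepsilon$. Compare $H_*=Z_1$ with

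$$H_Q=\sqrt{1-s^2}\,Z_1+sX_1Q,$$

where $Q$ is uniform in $\{X,Y,Z\}^{\otimes(w-1)}$ on sites $2,\dots,w$. All these Hamiltonians square to $I$. Therefore

$$e^{iH_*t}e^{-iH_Qt}=I-isJ+E,\qquad J=\sin t\;e^{iZ_1t}X_1Q,\qquad\|E\|\le s^2. \tag{3}$$

The operator $J$ is Hermitian and is a tensor product of single-site contractions.

Refine the classical record $h$ so that each outcome has one Kraus operator and each fresh state is pure. Discarded qubits can be measured and their outcomes ignored. The state before a query is then a unit vector $\bigoplus_h\Psi_h$. Operations between queries act on it by isometries that do not depend on the Hamiltonian.

Write $\Psi$ and $\Psi^Q$ for this vector under $H_*$ and $H_Q$. Both lie in the range of $\Pi=\bigoplus_h\Pi_h$, where $\Pi_h$ projects each fresh site $i$ onto its prepared state $\phi_{h,i}$. Regard $J$ as block diagonal in $h$, with the duration chosen on that record. By its product form,

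$$\|\Pi_hJ\Psi_h\|^2\le\|\Psi_h\|^2\prod_{\substack{2\le i\le w\\ i\text{ fresh}}}\langle\phi_{h,i}|Q_i|\phi_{h,i}\rangle^2.$$

A Bloch vector has length at most one, so each factor has mean at most $1/3$. The vector $\Psi$ does not depend on $Q$. It follows that

$$\mathbb E_Q\|\Pi J\Psi\|^2\le\mu^2,\qquad\mu=3^{-(w-k-1)/2}. \tag{4}$$

Since $\langle\Psi|J|\Psi\rangle$ is real, (3) shows that one query increases $\|\Psi^Q-\Psi\|^2$ by at most

$$2s\,|\langle\Psi|J|\Psi^Q-\Psi\rangle|+2s^2\le2s\,\|\Pi J\Psi\|\,\|\Psi^Q-\Psi\|+2s^2.$$

Let $D$ be the largest value of $(\mathbb E_Q\|\Psi^Q-\Psi\|^2)^{1/2}$ during the protocol. Summing over queries and using (4) and Cauchy–Schwarz gives

$$D^2\le2Ns\mu D+2Ns^2. \tag{5}$$

Consider the event that the output has a coefficient of magnitude greater than $\varepsilon$ on a label other than $Z_1$. Its probability is at most $1/3$ under $H_*$ and at least $2/3$ under every $H_Q$. Hence $D\ge1/3$. One of the two terms on the right of (5) is at least $D^2/2$, so $N\ge1/(12s\mu)$ or $N\ge1/(36s^2)$. ∎

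## 3 Linear response from allowed durations

Call a function $f$ *$M$-tame* if it is a finite linear combination of $t$ and exponentials $e^{ixt}$ with $x\in[-9,9]$, and

$$|f^{(l)}(t)|\le M9^l(1+t)\qquad(l\ge1,\ t\ge0).$$

**Lemma 4.** Fix $T>0$ and $0<\kappa\le1$. For $0<\rho\le1/2$ there are $O(\log(1/\rho))$ nodes $t_j\in[T,b]$ and real weights $\omega_j$ such that every $M$-tame $f$ satisfies

$$\Big|f'(0)-\sum_j\omega_jf(t_j)\Big|\le\rho M.$$

Here $b=O(\log(1/\rho))$ and $\sum_j|\omega_j|\le W=O(\rho^{-\kappa})$. The constants depend only on $T$ and $\kappa$, and we take $b,W\ge1$.

*Proof.* Put $h=4^{-1/\kappa}/36$ and $\nabla f(t)=f(t+h)-f(t)$. Expand

$$h^{-1}(1+z)^{-T/h}\log(1+z)=\sum_{l\ge1}c_lz^l.$$

Cauchy's estimate gives $|c_l|\le C2^l$. Substituting $z=e^{ixh}-1$ shows that

$$f'(0)=\sum_{l\ge1}c_l\nabla^lf(T)$$

for $f(t)=e^{ixt}$. The identity also holds for $f(t)=t$, because $c_1=1/h$. It therefore holds for all tame functions.

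We have $|\nabla^lf(T)|\le M(9h)^l(1+T+lh)$. The terms with $l>L$ thus contribute at most $C'M(36h)^L=C'M4^{-L/\kappa}$, for some $C'\ge1$. Truncate at $L=\lceil\kappa\log_4(C'/\rho)\rceil$. The remaining sum uses the nodes $T+jh$, $0\le j\le L$, with total absolute weight at most $C\sum_{l\le L}4^l$. ∎

A *step* is a query conjugated by a Pauli string $g_l$. Consider a circuit of $r$ steps with known unitaries $C_l$ between them:

$$\mathcal C[H]=C_r\,g_re^{-iHt}g_r\cdots C_1\,g_1e^{-iHt}g_1.$$

For a reference Hamiltonian $G$, the *frame* $F_l$ is the part of $\mathcal C[G]$ before step $l$. In particular $F_{r+1}=\mathcal C[G]$. For any two Hamiltonians $H,G$, put

$$V=H-G,\qquad E=e^{iGt}e^{-iHt},\qquad B_t=\int_0^te^{iGs}Ve^{-iGs}\,ds.$$

**Lemma 5.** With later factors on the left,

$$\mathcal C[H]=\mathcal C[G]\prod_lF_l^\dagger g_lEg_lF_l. \tag{6}$$

If $rt\|V\|\le q$, then $\|\mathcal C[H]-\mathcal C[G]\|\le q$ and

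$$\Big\|\mathcal C[H]-\mathcal C[G]\Big(I-i\sum_lF_l^\dagger g_lB_tg_lF_l\Big)\Big\|\le q^2/2. \tag{7}$$

If $\|G\|\le4$, all matrix elements and Pauli coefficients of $B_t$ are $\|V\|$-tame. The derivative of $B_t$ at zero is $V$.

*Proof.* Identity (6) follows by induction on $r$. Its product is a time-ordered propagator of duration $rt$ with a Hermitian generator of norm $\|V\|$. The first two integral remainders give the stated bounds, as in [1, Lemma 5]. Finally, $\mathrm{ad}_G$ has spectrum in $[-8,8]$, and $\|B_t^{(l)}\|\le8^{l-1}\|V\|$. ∎

## 4 Learning with one memory qubit

### 4.1 Reading labels from product states

For $x\in\mathbb F_2^{3n}$, let $\psi_x$ be the product state whose $i$th Bloch vector is

$$3^{-1/2}\big((-1)^{x_{i,X}},(-1)^{x_{i,Y}},(-1)^{x_{i,Z}}\big).$$

Then $\langle\psi_x|P|\psi_x\rangle=3^{-|P|/2}(-1)^{v_P\cdot x}$, where $v_P$ marks the nonidentity letters of $P$. The next lemma is the usual hashing algorithm for sparse Walsh transforms [22].

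**Lemma 6.** Let $A$ be Hermitian, with at most $m$ terms, each of weight at most $w$. Suppose that $\langle\psi_x|A|\psi_x\rangle$ can be evaluated within $\delta$ at any chosen $x$. Then $O(nm^2/p)$ evaluations and polynomial computation give a $3^{1+w/2}\delta$-estimate of $A$, except with probability $p$.

*Proof.* Choose a uniformly random linear map $L:\mathbb F_2^\ell\to\mathbb F_2^{3n}$, with $m^2/p\le2^\ell<2m^2/p$. Except with probability $p$, the vectors $L^{\mathsf T}v_P$ are distinct on the support of $A$.

Let $e$ be zero or a standard basis vector. Evaluate at all points $Ly+e$ and take the normalized Walsh transform in $y$. The entry at $L^{\mathsf T}v_P$ is within $\delta$ of $A_P3^{-|P|/2}(-1)^{v_P\cdot e}$. Every other entry has magnitude at most $\delta$.

Keep the positions whose entry at $e=0$ exceeds $2\delta$ in magnitude. At these positions all signs are correct, so they determine $v_P$. A term that is not kept has $|A_P|3^{-|P|/2}\le3\delta$. Rescaling proves the claim. ∎

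### 4.2 Erasing the system after a query

**Lemma 7** (after [13]). For any two $n$-qubit unit vectors $\phi_0,\phi_1$, adaptive single-qubit measurements realize an orthonormal basis $\{|e\rangle\}$ with $|\langle e|\phi_0\rangle|=|\langle e|\phi_1\rangle|$ for every $e$.

*Proof.* The operator $X=|\phi_0\rangle\langle\phi_0|-|\phi_1\rangle\langle\phi_1|$ is Hermitian and traceless. Its reduction to the first qubit has the form $\vec n\cdot\vec\sigma$. Measure that qubit along an axis perpendicular to $\vec n$. For either outcome $e_1$, the operator $\langle e_1|X|e_1\rangle$ on the remaining qubits is again Hermitian and traceless. Continuing in this way gives $\langle e|X|e\rangle=0$. ∎

Let $H_0$ be a pruned $\zeta$-estimate, and define $B_t$ with $G=H_0$ and $V=\Delta$. Let $\psi^0,\psi^1$ be product states that are orthogonal at site $i$ and equal elsewhere. Put

$$\theta(t)=\langle\psi^0|B_t|\psi^0\rangle-\langle\psi^1|B_t|\psi^1\rangle.$$

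**Proposition 8.** There is an absolute constant $C\ge1$ with the following property. Suppose that $T\le t\le b$, $\eta:=3bm\zeta\le1/2$ and $C\eta^2\le\delta'\le1$. With one memory qubit at site $i$, one can estimate $\theta(t)$ within $\delta'$, except with probability $p$, using $\widetilde O(\log(1/p)/\delta')$ queries.

*Proof.* For $u\in\{0,1\}$, compute a unit vector $\phi_u$ within $\eta^2$ of $e^{-iH_0t}\psi^u$. Take the basis of Lemma 7 and choose phases $\tau_e$ with $\langle e|\phi_1\rangle=\tau_e\langle e|\phi_0\rangle$. The unitary $D=\sum_e\tau_e|e\rangle\langle e|$ satisfies $D\phi_0=\phi_1$.

One round has four parts.

1. Prepare $\psi^u$ conditional on the memory value $u$. This takes one CNOT at site $i$ and single-qubit gates.
2. Query $U=U(t)$.
3. Measure the whole system in the basis $\{|e\rangle\}$.
4. Multiply the $|0\rangle$ component of the memory by $\tau_e$.

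Averaged over outcomes, a round multiplies the off-diagonal entry of the memory by

$$\lambda=\langle U\psi^1|D|U\psi^0\rangle.$$

Write $U\psi^u=c_u\phi_u+\xi_u$ with $\xi_u\perp\phi_u$. Lemma 5 gives

$$\|\xi_u\|\le2\eta,\qquad c_u=1-i\langle\psi^u|B_t|\psi^u\rangle+O(\eta^2).$$

Because $D$ is unitary and maps $\phi_0$ to $\phi_1$, the terms of $\lambda$ that are linear in $\xi_0$ or $\xi_1$ alone vanish. Therefore

$$\lambda=\overline{c_1}c_0+\langle\xi_1|D|\xi_0\rangle=e^{-i\theta(t)}+O(\eta^2). \tag{8}$$

Thus the residual produces a first-order phase and only a second-order loss of coherence.

We finish by robust phase estimation [23]. Let $R$ be the least power of two with $R\ge1/\delta'$. Since $|\lambda|\le1$, a sufficiently large $C$ ensures $|\lambda^r-e^{-ir\theta}|\le1/4$ for all $r\le R$. For $r=1,2,4,\dots,R$, start the memory in $|+\rangle$, run $r$ rounds, and measure $X$ or $Y$. Logarithmically many repetitions give $\lambda^r$ within $1/4$, and hence $r\theta$ modulo $2\pi$ within $\pi/6$. The bound $|\theta|\le2\eta\le1$ fixes the branch at $r=1$. The estimate at $r$ then fixes the branch at $2r$. The final error is at most $\pi/(6R)\le\delta'$. ∎

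*Proof of Theorem 2.* Apply Lemma 4 with $\rho=3^{-w/2}/(36m)$, and set

$$\zeta_0=\frac{3^{-w/2}}{54Cb^2m^2W}.$$

*Initialization.* For $\sigma\in\{X_i,Z_i\}$, the function $\langle\psi_x|U(t)^\dagger\sigma U(t)|\psi_x\rangle$ is $1$-tame and can be sampled without memory. Its derivative at zero is $\langle\psi_x|i[H,\sigma]|\psi_x\rangle$. A separate application of Lemma 4, with Hoeffding's inequality, estimates this derivative at cost polynomial in the inverse error.

The terms of $i[H,\sigma]$ are $2a_P(iP\sigma)$, for those $P$ that anticommute with $\sigma$. They have weight at most $w$, and every $P\ne I$ occurs for some $\sigma$. Lemma 6 therefore gives a $\zeta_0$-estimate at cost $\widetilde O(2^{O(w)}\mathrm{poly}(n,m))$.

*Refinement.* Given a $\zeta$-estimate with $\zeta\le\zeta_0$, put $\delta=3^{-w/2}\zeta/6$. Let $\Delta^{(i)}$ be the sum of the terms of $\Delta$ that act on site $i$. Take $\psi^0=\psi_x$, and obtain $\psi^1$ by reversing its $i$th Bloch vector. Then $\theta$ is $6m\zeta$-tame, and

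$$\theta'(0)=2\langle\psi_x|\Delta^{(i)}|\psi_x\rangle.$$

The extrapolation error is at most $6m\zeta\rho=\delta$. By the choice of $\zeta_0$, Proposition 8 applies with $\delta'=\delta/W$. We thus obtain $\theta'(0)$ within $2\delta$, and Lemma 6 returns a $\zeta/2$-estimate of $\Delta^{(i)}$. Do this for every $i$, and read each coefficient from the first site on which its label acts. Adding the result to $H_0$ gives a $\zeta/2$-estimate of $H$.

*Cost.* There are $O(\log(2/\varepsilon))$ stages, and we divide the failure probability evenly among all subroutine calls. A stage costs $\widetilde O(\mathrm{poly}(n,m)W3^{w/2}/\zeta)$ queries, where $W=O((m3^{w/2})^\kappa)$. All durations are $O(w+\log 2m)$. The geometric sum over $\zeta$ proves the query and time bounds.

To compute $\phi_u$, truncate the Taylor series at order $\ell=O(b+\log(1/\eta))$ and normalize. Refinement occurs only when $\zeta_0>\varepsilon/3$, and then $\ell=O(\log(2m/\varepsilon))$. Each $\phi_u$ is a sum of at most $(m+1)^\ell$ product vectors. Along the observed outcomes, the axes in Lemma 7 and the phase $\tau_e$ are obtained by summing over pairs of these vectors. This gives the classical bound. ∎

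## 5 Entanglement from the unknown evolution

For Sections 5 and 6, use the nodes of Lemma 4 with $\kappa=1$ and $\rho=1/(24m)$. Put

$$\varphi=\frac1{300\,bmW}.$$

Thus $b$, $W$, $\varphi^{-1}$ and the number of nodes are bounded by polynomials in $m$. Fix a pruned $\zeta$-estimate $H_0$.

### 5.1 Links and exact pairs

Build a forest on the sites by processing the terms of $H_0$ in decreasing order of magnitude. While the current label $P$ acts on more than one component, choose a component $A$ on which it acts. Add an edge between sites $i\in A$ and $i'\notin A$ on which $P$ acts. Call this edge a *link* of *strength* $\alpha=|(H_0)_P|$. Every strength exceeds $2\zeta$. The construction has two properties:

- $P$ is a largest term of $H_0$ that crosses the cut $(A,A^c)$.
- The sites of any term of magnitude at least $\beta$ are connected by links of strength at least $\beta$.

Fix a link. Let $G=G_A+G_{A^c}$ consist of the terms of $H_0$ that do not cross its cut. Each summand is a normalized partial trace of $H_0$, so $\|G\|\le4$. The operator $V=H-G$ has at most $m$ terms, each of magnitude at most $\max\{3\zeta,\alpha+\zeta\}$. Consequently

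$$\|V\|\le v:=3m\alpha/2,\qquad|V_P|=|a_P|\ge\alpha/2. \tag{9}$$

Choose a product basis that diagonalizes every factor of $P$. Write its vectors as $|z;uu'\rangle$, where $u,u'$ are the bits at $i,i'$. Let $\chi(z)$ be the eigenvalue of $P$ on $|z;00\rangle$. Define

$$M_z(X)_{uu'}=\langle z;uu'|X|z;uu'\rangle,$$

$$\mathcal D(X,Y)=\mathbb E_z\,\chi(z)\big[M_z(X)_{00}M_z(Y)_{11}-M_z(X)_{01}M_z(Y)_{10}\big],$$

with $z$ uniform. Thus $\mathcal D(X,X)=\mathbb E_z\,\chi(z)\det M_z(X)$. Cauchy–Schwarz and direct expansion give

$$|\mathcal D(X,Y)|\le4\|X\|_2\|Y\|_2,\qquad\mathcal D(I,Y)+\mathcal D(Y,I)=4Y_P. \tag{10}$$

If $X$ factors across the cut, every $M_z(X)$ has rank at most one, and $\mathcal D(X,X)=0$.

A *pair* will mean an exact Bell pair shared by the ends of a link. The next lemma uses the three-copy case of [20].

**Lemma 9.** Let $R$ be a unitary that the sites can run, and put $M=M_z(R)$. Three runs and local operations produce a pair with probability $|\det M|^2\|M\|_F^2/32$. Success is announced, and $M$ need not be known.

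*Proof.* Sites $i$ and $i'$ each prepare an ancilla in $|+\rangle$ and copy its bit to the system qubit in the chosen basis. The other sites prepare $z$. Run $R$, undo the two copies, and measure the system. On outcome $|z;00\rangle$, the ancillas hold the unnormalized vector with coefficient matrix $N=M/2$.

Three such runs give the coefficient matrix $N^{\otimes3}$. In a real Schur basis for three qubits,

$$N^{\otimes3}=\mathrm{Sym}^3N\ \oplus\ \big((\det N)N\otimes I_2\big).$$

Both sites project onto the second summand. The factor $I_2$ is then a Bell pair, uncorrelated with everything else. The squared norm of this branch is $2|\det N|^2\|N\|_F^2$. ∎

**Lemma 10.** A pair on a link of strength $\alpha$ can be produced with $\mathrm{poly}(m)/\alpha^2$ expected queries.

*Proof.* Put $f(t)=\mathcal D(U(t),U(t))$. This is an average of differences of two matrix elements of $U(t)\otimes U(t)$. The same expression for $e^{-iGt}$ is zero. The two doubled generators have norm at most $8$ and differ by at most $2v$. Subtracting the two expressions gives

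$$|f^{(l)}(t)|\le4v\,(l8^{l-1}+t8^l)\le6m\alpha\,9^l(1+t).$$

Hence $f$ is $6m\alpha$-tame. By (9) and (10), $|f'(0)|=4|a_P|\ge2\alpha$. Lemma 4 then supplies a node with $|f(t)|\ge\alpha/W$.

At that node, $M=M_z(U(t))$ is within $2bv$ of a matrix of rank at most one. Its smaller singular value is at most $2bv$, so $\|M\|_F\ge|\det M|/(2bv)$. By Jensen's inequality, Lemma 9 with uniform $z$ succeeds with probability at least

$$\frac{\mathbb E_z|\det M|^4}{128\,b^2v^2}\ge\frac{\alpha^2}{288\,b^2m^2W^4}.$$

Choose the node uniformly and repeat until success. ∎

Lemma 10 alone is insufficient: a single pair on a link of strength near $\varepsilon$ would cost about $\varepsilon^{-2}$ queries. We will use these expensive pairs to produce cheaper ones.

### 5.2 Postponing the compensation of weak terms

Let $G$ be any subsum of $H_0$. Fix $t\le b$, $r=2^K$, Pauli strings $g_1,\dots,g_r$, and thresholds $\beta_0\ge\dots\ge\beta_K\ge0$. Let $G_\nu$ consist of the terms of $G$ of magnitude at least $\beta_\nu$. The connected components of their supports, including isolated sites, are the *$\nu$-clusters*.

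Define blocks recursively. A block of level zero is one step followed by a correction. A block of level $\nu\ge1$ is two consecutive blocks of level $\nu-1$ followed by a correction. In each case the correction is the known unitary that would make the whole block equal to $I$ if the oracle Hamiltonian were $G_\nu$. The circuit $\mathcal C$ is one block of level $K$.

**Lemma 11.**

(a) There are $r/2^\nu$ corrections of level $\nu$. A local learner can apply each one using at most $2n^2$ pairs, on links of strength at least $\beta_\nu$. All corrections can be compiled to total operator error $\gamma$ with $\mathrm{poly}(n,m,r,1/\gamma)$ gates.

(b) Let $Z$ be a block of level $\nu$, run with oracle Hamiltonian $G$. Then $\|Z-I\|\le2^\nu bm\beta_\nu$.

(c) If the $g_l$ are independent uniform Pauli strings, then also $\mathbb E\|Z-I\|_2\le2^{\nu/2}bm\beta_\nu$.

*Proof.* (a) Steps under $G_\nu$ factor over the $\nu$-clusters. By induction, so do all corrections of level at most $\nu$. For each cluster, teleport its qubits along the forest to one of its sites, apply the relevant factor there, and teleport them back. Each of the $n$ qubits crosses fewer than $n$ links in each direction. By induction, a correction of level $\nu$ consists of $4^\nu$ known evolutions of duration $\pm t$, together with Pauli strings. Product formulas give the gate bound.

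(b) The block is $I$ under $G_\nu$, and $\|G-G_\nu\|\le m\beta_\nu$. Apply Lemma 5.

(c) Apply (6) to the block, with oracle $G$ and reference $G_\nu$. Each frame depends only on earlier Pauli strings. Moreover $\mathbb E[g_lEg_l]=E_I\cdot I$, where $E_I=d^{-1}\mathrm{Tr}E$. Averaging the last string first, and then the earlier ones in turn, gives $\mathbb EZ=E_I^{2^\nu}I$. The first-order term of $E$ is traceless, so $|1-E_I|\le(bm\beta_\nu)^2/2$. Since $|E_I|\le1$,

$$\mathbb E\|Z-I\|_2^2=2-2\,\mathrm{Re}\,E_I^{2^\nu}\le2^\nu(bm\beta_\nu)^2.\qquad∎$$

By the binary expansion of $l-1$, every frame $F_l$ of $\mathcal C[G]$ is a product of at most one block of each level.

Part (c) explains why the expensive pairs are useful. Under random Pauli conjugation, a term of strength $\beta$ needs correction only about once in $\beta^{-2}$ steps. This is the rate at which Lemma 10 supplies pairs.

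### 5.3 Pairs at a linear rate

**Proposition 12.** A pair on a link of strength $\alpha$ can be produced with $\widetilde O(\mathrm{poly}(n,m)/\alpha)$ expected queries.

*Proof.* Use the operators $G,V$ in (9). If $bv>\varphi$, then $1/\alpha\le\mathrm{poly}(m)$, and Lemma 10 suffices. Otherwise choose $r=2^K$ with $q:=rbv\in(\varphi/2,\varphi]$, and set

$$\beta_\nu=\frac{\varphi\,2^{-\nu/2}}{2(K+1)bm}.$$

Draw the $g_l$ independently and uniformly from the Pauli strings that commute with $P$. Since $P$ acts on both sides of the cut, the restriction of $g_l$ to either side is uniform. Every block under $G$ is the tensor product of the corresponding blocks for $G_A$ and $G_{A^c}$. Applying Lemma 11(c) on each side gives

$$\mathbb E\|F_l-I\|_2\le\varphi\qquad(1\le l\le r+1). \tag{11}$$

Let $R$ be $\mathcal C[H]$, compiled to error $q^2$. Put $F=F_{r+1}$ and $Y=R-F$, so that $\|Y\|\le2q$. Conjugation by $g_l$ preserves the coefficient of $P$, and $\|B_t\|\le bv$. Hence (7) gives

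$$|Y_P+ir(B_t)_P|\le\tfrac32q^2+bv\sum_{l=1}^r\big(\|F-I\|_2+2\|F_l-I\|_2\big).$$

The unitary $F$ factors across the cut, so $\mathcal D(F,F)=0$. By (10),

$$|\mathcal D(R,R)-4Y_P|\le16q\|F-I\|_2+16q^2.$$

Combining these two bounds with (11) and $q\le\varphi$ yields

$$\mathbb E\,|\mathcal D(R,R)+4ir(B_t)_P|\le50q\varphi=\frac q{6bmW}.$$

The function $(B_t)_P$ is $v$-tame, with derivative $V_P$ at zero. By (9) and Lemma 4, some node has $|(B_t)_P|\ge\alpha/(4W)$. At that node $4r|(B_t)_P|\ge2q/(3bmW)$. Therefore

$$\mathbb E_{g,z}|\det M_z(R)|\ge\frac q{2bmW}\ge\frac1{\mathrm{poly}(m)}.$$

Choose the node, the strings $g_l$ and $z$ at random. Apply Lemma 9, using the same choices in all three runs. Since $\|M\|_F^2\ge2|\det M|$, the success probability is at least $\mathbb E|\det M|^3/16\ge1/\mathrm{poly}(m)$.

Supply the corrections with pairs from Lemma 10. While those pairs are being made, the working qubits are parked in local ancillas. The pairs are exact, so all three runs implement the same unitary $R$. The expected query cost of one run is at most

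$$r+\sum_{\nu=0}^K\frac r{2^\nu}\cdot2n^2\cdot\frac{\mathrm{poly}(m)}{\beta_\nu^2}=\widetilde O(\mathrm{poly}(n,m)\,r).$$

Finally, $r\le1/\alpha$. ∎

## 6 Readout, bootstrap, and total cost

For $P\ne I$, choose a Pauli string $Q$ that anticommutes with $P$. Put $S=iPQ$ and

$$\Gamma_P(R)=-\frac1{2d}\mathrm{Tr}(R^\dagger SRQ).$$

To sample $-2\Gamma_P(R)$, prepare a random vector from a product eigenbasis of $Q$ and run $R$. Then measure $S$ site by site and multiply by the input eigenvalue. If $R=I-iX+E'$ with $X$ Hermitian, the relations $SQ=-QS=iP$ give

$$|\Gamma_P(R)-X_P|\le\|E'\|+\tfrac12\|R-I\|^2. \tag{12}$$

**Lemma 13.** Let $X$ be traceless and Hermitian, with at most $m$ terms. Let $R_1,\dots,R_J$ be unitaries that the sites can run, and let $\sum_j|\omega_j|\le W$. Suppose that for all $P\ne I$,

$$\Big|\sum_j\omega_j(R_j)_P+iX_P\Big|\le\frac\gamma2,\qquad\Big|\sum_j\omega_j\Gamma_P(R_j)-X_P\Big|\le\frac\gamma2.$$

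Then $\mathrm{poly}(J,W,1/\gamma,\log(m/p))$ runs and local operations give a $\gamma$-estimate of $X$, except with probability $p$.

*Proof.* Prepare a Bell pair within each site, run $R_j$, and measure each site in the Bell basis. This returns $P$ with probability $|(R_j)_P|^2$. If $|X_P|\ge\gamma$, then $|(R_j)_P|\ge\gamma/(2W)$ for some $j$. Thus $O(W^2\gamma^{-2}\log(2m/p))$ samples for each $j$ contain all such labels, except with probability $p/2$. For each sampled label, use new runs to estimate every $\Gamma_P(R_j)$ within $\gamma/(2W)$, and output the weighted sum. ∎

*Proof of Theorem 3.* Put $\zeta_0=\varphi/(3bm)$.

*Initialization.* The functions $U(t)_P$ and $\Gamma_P(U(t))$ are $1$-tame. Their derivatives at zero are $-ia_P$ and $a_P$. Apply Lemma 4 separately with $\rho=\zeta_0/2$, and then Lemma 13 with $R_j=U(t_j)$ and $X=H$. This gives a $\zeta_0$-estimate with $\widetilde O(\mathrm{poly}(m))$ queries.

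*Refinement.* Given a $\zeta$-estimate with $\zeta\le\zeta_0$, take $G=H_0$ and $V=\Delta$. Choose $r=2^K$ with $q:=3rbm\zeta\in(\varphi/2,\varphi]$. Use the circuit of Section 5.2 with all $g_l=I$ and

$$\beta_\nu=\frac{\varphi\,2^{-\nu}}{(K+1)bm}\quad(\nu<K),\qquad\beta_K=0.$$

Lemma 11(b) gives $\|F_l-I\|\le\varphi$ and $F_{r+1}=I$. Let $R_j$ be this circuit at node $t_j$, compiled to error $q^2$. By Lemma 5,

$$\|R_j-I\|\le2q,\qquad\|R_j-I+irB_{t_j}\|\le\tfrac72q\varphi.$$

Take $X=r\Delta$. By (12) and Lemma 4, both errors in Lemma 13 are at most

$$6Wq\varphi+3rm\zeta\rho=r\zeta\Big(\frac{18}{300}+\frac18\Big)<\frac{r\zeta}4.$$

The lemma therefore applies with $\gamma=r\zeta/2\ge\varphi/(12bm)$. It uses $\widetilde O(\mathrm{poly}(m))$ runs. Dividing its output by $r$ and adding $H_0$ gives a $\zeta/2$-estimate of $H$.

Supply the corrections with pairs from Proposition 12. Every link has strength above $2\zeta$, which bounds the cost of the top correction. The expected query cost of one run is at most

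$$r+\widetilde O(\mathrm{poly}(n,m))\Big(\frac1\zeta+\sum_{\nu<K}\frac r{2^\nu\beta_\nu}\Big)=\widetilde O\Big(\frac{\mathrm{poly}(n,m)}\zeta\Big).$$

*Total cost.* The geometric sum over $\zeta$ gives a bound $N_0=\widetilde O_T(\mathrm{poly}(n,m)/\varepsilon)$ on the expected number of queries in the initialization and in stages that begin with a valid estimate. Allocate total failure probability $1/12$ to the calls to Lemma 13. Stop if the query count reaches $12N_0$, or if a pruned list has more than $m$ entries or an entry of magnitude above two. The last two events cannot occur for valid estimates. By Markov's inequality, the success probability is at least $5/6$.

Every duration is $O_T(\log2m)$, which proves the time bound. On every history, the known work between consecutive queries is polynomial in $n,m,\varepsilon^{-1}$. All degrees are absolute, since $T$ enters Lemma 4 only through its constants. Pairs are made when needed, so at most three experiments are active at once: the refinement run, Proposition 12 and Lemma 10. Each occupies $O(n)$ qubits. ∎

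## 7 What the results establish

A fixed minimum duration does not force the learner to implement interactions between sites. With local memory and classical feedback, the unknown Hamiltonian supplies enough entanglement for its own compensation. Without a weight bound, polynomial Heisenberg-limited learning in this model requires memory at all but logarithmically many sites. With one memory qubit, the optimal high-precision cost grows by a factor $\sqrt3$ per unit of weight.

The exact tradeoff for intermediate $k$ is not determined here. The classical cost in Theorem 2 is quasipolynomial in $m$ and $\varepsilon^{-1}$, and the query count in Theorem 3, unlike that in [1], depends on $n$. Both algorithms assume ideal operations, and their constants can be large at large $T$. Theorem 1 does not exclude a learner that interleaves only single-qubit unitaries, since such a learner keeps every site coherent. Whether that model also admits the bound of Theorem 3 remains open.

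## References

[1] Manuscript on Heisenberg-limited learning of sparse Pauli Hamiltonians at a fixed minimum query duration (2026). Title and author were not available in the copy consulted.

[2] H.-Y. Huang, Y. Tong, D. Fang, Y. Su, *Learning many-body Hamiltonians with Heisenberg-limited scaling*, arXiv:2210.03030.

[3] H.-Y. Hu et al., *Ansatz-free Hamiltonian learning with Heisenberg-limited scaling*, arXiv:2502.11900.

[4] M. Shin, Y. Tong, *Hamiltonian learning and certification via eigenphase engineering*, arXiv:2609.26596.

[5] S. Brahmachari, S. Zhu, I. Marvian, Y. Tong, *Learning Hamiltonians in the Heisenberg limit with static single-qubit fields*, arXiv:2601.10380.

[6] M. Shin, J. Lee, I. Marvian, Y. Tong, *Emergent prethermal symmetries for scalable Hamiltonian learning*, arXiv:2609.27181.

[7] A. Bakshi, A. Liu, A. Moitra, E. Tang, *Structure learning of Hamiltonians from real-time evolution*, FOCS 2024.

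[8] M. Shin, J. Lee, C. Oh, *Heisenberg-limited Hamiltonian learning without short-time control*, arXiv:2604.27838.

[9] A. Dutkiewicz, T. E. O'Brien, T. Schuster, *The advantage of quantum control in many-body Hamiltonian learning*, arXiv:2304.07172.

[10] W. Gong, M. Ma, S. Chen, J. Cotler, H.-Y. Huang, *Out-of-control Hamiltonian learning*, arXiv:2610.06709.

[11] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani, *Strengths and weaknesses of quantum computing*, SIAM J. Comput. 26 (1997).

[12] H.-Y. Huang, R. Kueng, J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nat. Phys. 16 (2020).

[13] J. Walgate, A. Short, L. Hardy, V. Vedral, *Local distinguishability of multipartite orthogonal quantum states*, Phys. Rev. Lett. 85 (2000).

[14] S. Zhou, C.-L. Zou, L. Jiang, *Saturating the quantum Cramér–Rao bound using LOCC*, Quantum Sci. Technol. 5 (2020).

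[15] C. Yin, A. Lucas, *Heisenberg-limited metrology with perturbing interactions*, arXiv:2308.10929.

[16] M. Gregoratti, R. F. Werner, *Quantum lost and found*, J. Mod. Opt. 50 (2003).

[17] M. Ma, S. T. Flammia, J. Preskill, Y. Tong, *Learning k-body Hamiltonians via compressed sensing*, arXiv:2410.18928.

[18] J. Dodd, M. Nielsen, M. Bremner, R. Thew, *Universal quantum computation and simulation using any entangling Hamiltonian and local unitaries*, Phys. Rev. A 65 (2002).

[19] J. I. Cirac, W. Dür, B. Kraus, M. Lewenstein, *Entangling operations and their implementation using a small amount of entanglement*, Phys. Rev. Lett. 86 (2001).

[20] K. Matsumoto, M. Hayashi, *Universal distortion-free entanglement concentration*, Phys. Rev. A 75 (2007).

[21] L. Viola, E. Knill, *Random decoupling schemes for quantum dynamical control and error suppression*, Phys. Rev. Lett. 94 (2005).

[22] R. Scheibler, S. Haghighatshoar, M. Vetterli, *A fast Hadamard transform for signals with sublinear sparsity in the transform domain*, IEEE Trans. Inf. Theory 61 (2015).

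[23] S. Kimmel, G. H. Low, T. J. Yoder, *Robust calibration of a universal single-qubit gate set via robust phase estimation*, Phys. Rev. A 92 (2015).
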